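# Optimal Structurally Aware Model Selection for Mixtures without Divergence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a mixture model is used to count the subpopulations in a dataset, its component family is rarely exactly right, and likelihood-based criteria respond by adding components that have no real counterpart. Li and Huggins (2024) addressed this problem by giving each component a tolerance for misspecification, and proved that the resulting criterion is consistent. However, their theorem is asymptotic, presupposes a consistent divergence estimator and a convergent parameter fit, and requires a gap condition that excludes many identifiable cases. We propose a selection rule that needs none of these assumptions. Under a mild closedness condition, it is strongly consistent whenever the number of components is identifiable. For every $f$-divergence and every exponential family, we also prove a finite-sample guarantee, with no smoothness conditions on the true components and no bounds on the parameters. As the error probability $\delta$ tends to zero, the rule needs $\{1+o(1)\}\log(1/\delta)/C_\star$ observations, where $C_\star$ is a least favorable Chernoff information, and no procedure has a better constant. The cost of not knowing the parameters is linear in their number, up to logarithmic factors. For Gaussian mixtures with a rare component of weight $w$, the separation required falls from order $w^{-1}$ to the optimal order $w^{-1/2}$.

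## 1. Introduction

The components of a fitted mixture are commonly read as real groups, such as cell types, so their number is itself of scientific interest. If the component family is correct, much is known about estimating this number, including error exponents (Chambaz, 2006) and finite-sample minimax rates for Gaussian location mixtures (Gassiat and Naulet, 2026). If the family is slightly wrong, the number inferred from the likelihood can grow without bound as data accumulate (Cai, Campbell and Broderick, 2021).

Several robust methods measure or tolerate mismatch between the data distribution and the model as a whole (Liu and Lindsay, 2009; Miller and Dunson, 2019; Ho, Nguyen and Ritov, 2020). The work nearest to ours is that of Li and Huggins (2024), who instead allow a discrepancy $\rho$ in *each component*. Their Theorem 1 establishes consistency of a structurally aware criterion, and Li et al. (2026) extend the approach to other latent variable models. Both results are pointwise limits and give no sample size. Both define misspecification through the limit of a fitting algorithm. For the Kullback–Leibler divergence, both require a bounded Lipschitz gap of order $\sqrt\rho$ between the data distribution and the underfitted models. Both methods also estimate that divergence nonparametrically, which is difficult in more than a few dimensions.

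Robust testing offers another starting point. Tests between two fixed neighborhoods, or two fixed convex sets, are well understood (Huber, 1965; Levy, 2009; Goldenshluger, Juditsky and Nemirovski, 2015; Gül, 2026). Our hypotheses, however, are nonconvex unions of mixtures of neighborhoods. The classical device of covering such a union and combining pairwise tests (Le Cam, 1973; Birgé, 1983) requires control of its metric entropy, and of how the neighborhoods vary with the parameters.

In this paper, we give a rule whose guarantees depend only on the true components. We prove that it is consistent under a condition that is also necessary, and that its sample size is optimal, including the leading constant. The main new ingredient is a reduction (Lemma 2): to separate two mixtures of nonparametric divergence balls, it is enough to use classifiers between mixtures from the *parametric* model. The improvement is statistical. We show that the earlier criterion cannot have the same guarantees, but we do not provide an efficient implementation of the new rule.

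## 2. Setting and Motivation

Let $x_1,\dots,x_N$ be independent draws from a distribution $P_o$ on a Polish space $\mathcal X$. Fix a family $\mathcal F$ of component distributions and a discrepancy $\mathcal D(\cdot\mid\cdot)\in[0,\infty]$ with $\mathcal D(F\mid F)=0$. The distributions that can be explained by $K$ types, each within tolerance $\rho\ge 0$ of the family, form the set

$$
\mathcal M_K(\rho)=\Big\{\sum_{k=1}^K\pi_kQ_k:\ \pi_k\ge0,\ \sum_k\pi_k=1,\ \mathcal D(Q_k\mid F_k)\le\rho\text{ for some }F_k\in\mathcal F\Big\}.
$$

These sets increase with $K$ and $\rho$, and we put $\mathcal M_0(\rho)=\emptyset$. The modeling premise is that $P_o\in\mathcal M_{K_o}(\rho)$, where $K_o$ is the true number of types. We call $K_o$ *identifiable* if also $P_o\notin\mathcal M_{K_o-1}(\rho)$. Otherwise the same data distribution satisfies the premise with fewer types, and no procedure can be consistent under both descriptions.

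Li and Huggins fit a mixture for each $K$, sample labels from the fit, and estimate the discrepancy $\hat{\mathcal D}_k$ between the $N_k$ observations labeled $k$ and the $k$th fitted component. They then minimize $\sum_kN_k(\hat{\mathcal D}_k-\rho)_++\lambda K$ for a fixed $\lambda>0$. A small example shows that identifiability does not make this criterion consistent.

Take $\mathcal X=\{1,2,3\}$ and $\mathcal D=\mathrm{KL}$. Let $\mathcal F$ consist of $F=(0.49,0.5,0.01)$ and the point masses $E_1,E_2,E_3$, and let

$$
P_o=(0.1,0.8,0.1)=0.9\,(1/9,8/9,0)+0.1\,E_3 .
$$

Since $\mathrm{KL}\{(1/9,8/9,0)\mid F\}\approx0.347$ and $\mathrm{KL}(P_o\mid F)\approx0.447$, the value $K_o=2$ is identifiable at $\rho=0.4$. The limiting maximum likelihood fits are as follows.

| $K$ | Limiting fit | Overall divergence | Largest component divergence |
|---|---|---|---|
| 1 | $F$ | 0.447 | 0.447 |
| 2 | $0.4F+0.6E_2$ | 0.255 | 0.636 |
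| 3 | exact | 0 | 0 |

For the second row, the best mixtures of $F$ with $E_1$ and with $E_3$ have the larger overall divergences $0.447$ and $0.303$, and the observations assigned to $F$ have limiting law $(1/4,1/2,1/4)$. If $0<\rho<0.6$, the criterion prefers $K=3$ to $K=2$ with probability tending to one. If $\rho\ge0.6$, it prefers $K=1$. Thus it misses $K_o$ *for every positive tolerance*, and a theorem that assumes only identifiability needs a different rule.

## 3. Model Selection without Divergence Estimation

Our rule looks for the smallest $K$ such that some member of $\mathcal M_K(\rho)$ is compatible with the data. Minimizing a complexity measure over a confidence set is an idea of Donoho (1988). The issue here is to design the confidence set. On a finite space one could use a Kullback–Leibler ball around the empirical distribution (Hoeffding, 1965). In general we start from the Donsker–Varadhan formula

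$$
\mathrm{KL}(P\mid Q)=\sup_{\psi\text{ bounded}}\{P\psi-\log Qe^{\psi}\},\qquad P\psi=\int\psi\,\mathrm dP, \tag{1}
$$

and restrict $\psi$ to step functions built from a small collection of sets.

A *dictionary of complexity* $V\ge1$ is a countable collection $\mathcal Y$ of Borel sets that contains $\emptyset$ and $\mathcal X$ and induces at most $n^V$ membership patterns on any list of $n\ge N$ points. Choose an error level $\delta\in(0,1)$ and a resolution $\eta$ such that $1/\eta$ is an even integer with $4\le1/\eta\le N$. Put

$$
L=\eta^{-1}\log N,\qquad j_0=\lceil\eta^{-1}\log(NL)\rceil,\qquad \mathcal S=\{\eta,2\eta,\dots,1-\eta\}.
$$

Let $t_0<\dots<t_J$ list the numbers $0$ and $\pm L(1-\eta)^j$ for $0\le j\le j_0$, so that $J=2j_0+2$. Define

$$
\Xi=\Big\{t_0+\sum_{j=1}^J(t_j-t_{j-1})1_{A_j}:A_1,\dots,A_J\in\mathcal Y\Big\},\qquad \Psi=\{\pm s\xi:s\in\mathcal S,\ \xi\in\Xi\}.
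$$

The *evidence against* a distribution $Q$, and the threshold to which we compare it, are

$$
\mathcal E(Q)=\sup_{\psi\in\Psi}\Big\{\sum_{n=1}^N\psi(x_n)-N\log Qe^\psi\Big\},\qquad
\tau=\log(1/\delta)+18\,\eta^{-2}V\log^2N. \tag{2}
$$

> **Algorithm 1: Selection by restricted evidence**
>
> 1. Form $\Psi$ and $\tau$ from $\mathcal Y$, $V$, $\eta$ and $\delta$.
> 2. For $K=1,2,\dots$, check whether some $Q\in\mathcal M_K(\rho)$ has $\mathcal E(Q)\le\tau$.
> 3. Return the first such $K$ as $\hat K_N(\rho)$, with the value $\infty$ if there is none.

The ratio $\mathcal E(Q)/N$ may be far below $\mathrm{KL}(P_o\mid Q)$, so it need not estimate the divergence. The next section shows that it nevertheless retains what is needed to determine $K_o$.

## 4. Model Selection Consistency and Sample Complexity

### 4.1. A General Result

Consistency requires only that the tuning choices evolve suitably with $N$. Let $U_1,U_2,\dots$ enumerate the finite unions of sets from a countable base of $\mathcal X$.

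**Assumption 1.** The tuning choices at sample size $N$ satisfy the following conditions:

(a) *The dictionary grows:* $U_1,\dots,U_N\in\mathcal Y_N$.

(b) *The threshold is moderate:* $\sum_N\delta_N<\infty$ and $\tau_N/N\to0$.

This assumption places no restriction on $P_o$, $\mathcal F$ or $\mathcal D$. For example, it holds with $\mathcal Y_N=\{\emptyset,\mathcal X,U_1,\dots,U_N\}$, $V=2$, $\eta=1/4$ and $\delta_N=N^{-2}$. For a finite-sample guarantee, we match the dictionary to the parametric model, using an upper bound $K_{\max}$ on $K_o$.

**Assumption 2.** The discrepancy and dictionary satisfy the following conditions:

(a) *Data processing:* if $F\in\mathcal F$ and $M$ is a Markov kernel on $\mathcal X$ with $FM=F$, then $\mathcal D(PM\mid F)\le\mathcal D(P\mid F)$ for all $P$.

(b) *The dictionary classifies model mixtures:* if $H_0$ and $H_1$ are nonnegative linear combinations of at most $K_{\max}$ members of $\mathcal F$ each, then for every Borel set $B$,

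$$
\inf_{A\in\mathcal Y}\{H_0(A)+H_1(A^c)\}\le(1+1/N)\{H_0(B)+H_1(B^c)\}.
$$

Assumption 2(a) holds for all $f$-divergences, including the Kullback–Leibler, Hellinger, $\chi^2$ and total variation divergences. It also holds for Rényi divergences and for the contamination level $\inf\{\epsilon\ge0:P\ge(1-\epsilon)F\}$. It generally fails for Wasserstein distances and maximum mean discrepancies, which are covered only by parts (a) and (b) of Theorem 1. Assumption 2(b) concerns the parametric family alone. It asks for approximate versions of the Scheffé sets used in minimum distance estimation (Yatracos, 1985; Devroye and Lugosi, 2001).

To measure the difficulty of a problem, fix positive weights $\pi_{ok}$ summing to one, nominal components $F_{ok}\in\mathcal F$, and misspecification levels $\rho_k\in[0,\rho]$. None of these is known to the algorithm. They define the *structural class*

$$
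\mathcal C=\Big\{\sum_{k=1}^{K_o}\pi_{ok}P_k:\ \mathcal D(P_k\mid F_{ok})\le\rho_k\text{ for all }k\Big\}.
$$

For distributions with densities $p$ and $q$, the Chernoff information is $\mathrm{Ch}(P,Q)=-\log\inf_{0<s<1}\int p^sq^{1-s}$. For $K_o\ge2$, the *margin* of $\mathcal C$ is

$$
C_\star=\inf\{\mathrm{Ch}(P,Q):P\in\mathcal C,\ Q\in\mathcal M_{K_o-1}(\rho)\}.
$$

**Theorem 1.** *Let $P_o\in\mathcal M_{K_o}(\rho)$, and let $\Omega_N$ be the event $\{\mathcal E(P_o)\le\tau\}$.*

*(a) We have $\mathrm{pr}(\Omega_N)\ge1-\delta$, and $\hat K_N(\rho)\le K_o$ on $\Omega_N$.*

*(b) If Assumption 1 holds and $P_o$ is outside the weak closure of $\mathcal M_{K_o-1}(\rho)$, then almost surely $\hat K_N(\rho)=K_o$ for all sufficiently large $N$.*

*(c) Suppose Assumption 2 holds, $2\le K_o\le K_{\max}$, and $P_o$ belongs to a structural class with margin $C_\star$. If some finite $C\in(0,C_\star]$ satisfies*

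$$
(1-3\eta)\,NC\ \ge\ \log(1/\delta)+18\,\eta^{-2}V\log^2N+4e^{C}, \tag{3}
$$

*then $\hat K_N(\rho)=K_o$ on $\Omega_N$, and hence with probability at least $1-\delta$.*

Parts (a) and (b) follow the pattern of Donoho (1988) and of the topological criteria of Dembo and Peres (1994). Part (c) is the main contribution, and its proof has two stages. First, if $P_o$ and $Q$ both pass the threshold, no function in $\Xi$ separates them well. Second, if no function in $\Xi$ separates them well, their components can be rearranged, without increasing any discrepancy, into two mixtures that *no measurable function* separates well. When $Q\in\mathcal M_{K_o-1}(\rho)$, this contradicts the definition of the margin.

Three questions remain: whether (3) can be improved, how large $V$ must be, and how the condition in part (b) compares with earlier ones.

### 4.2. Optimality of the Sample Size

Call a procedure *$\delta$-correct for $\mathcal C$* if it returns $K_o$ with probability at least $1-\delta$ under each $P\in\mathcal C$, and returns a smaller value with probability at least $1-\delta$ under each $Q\in\mathcal M_{K_o-1}(\rho)$. Parts (a) and (c) of Theorem 1 show that Algorithm 1 is $\delta$-correct when (3) holds. Let $N_\star(\delta)$ be the smallest sample size at which any procedure is $\delta$-correct, even one designed with knowledge of $\mathcal C$.

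**Theorem 2.** *Let $2\le K_o\le K_{\max}$.*

*(a) For $\delta<1/4$, we have $N_\star(\delta)\ge\log\{1/(4\delta)\}/(2C_\star)$. In particular, no sample size suffices if $C_\star=0$.*

*(b) Suppose $0<C_\star<\infty$ and Assumption 2 holds for all large $N$ with a fixed $V$. Then*

$$
N_\star(\delta)=\{1+o(1)\}\,\frac{\log(1/\delta)}{C_\star}\qquad(\delta\to0),
$$

*and Algorithm 1 with $1/\eta=2\lceil\log N\rceil$ is $\delta$-correct at a sample size of this form.*

Hence a single rule attains the optimal constant for all these structural classes simultaneously.

### 4.3. Choice of Dictionary

For exponential families, a rounding and counting argument gives a dictionary whose complexity is proportional to the number of mixture parameters.

**Proposition 1.** *Suppose each member of $\mathcal F$ has a density proportional to $\exp\langle\vartheta,T(x)\rangle$ with respect to a common $\sigma$-finite measure, where $T:\mathcal X\to\mathbb R^m$ is a fixed measurable map. For $N\ge\max(4,K_{\max})$, there is a dictionary of complexity $V=15K_{\max}(m+1)$ satisfying Assumptions 1(a) and 2(b).*

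This covers Poisson components and Gaussian components with unrestricted means and nonsingular covariances. Taking $\eta=1/4$, condition (3) holds as soon as

$$
N\ \ge\ c\,\frac{\log(1/\delta)+K_{\max}(m+1)\log^2N}{\min(C_\star,1)} \tag{4}
$$

for an absolute constant $c$. The true components may be arbitrarily irregular within their divergence balls.

### 4.4. Identifiability and the Gap Condition

When $\mathcal M_{K_o-1}(\rho)$ is closed, the condition in Theorem 1(b) is exactly identifiability, so it cannot be weakened.

**Proposition 2.** *Every $\mathcal M_K(\rho)$ is weakly closed in either of the following cases: (a) $\mathcal D$ is jointly weakly lower semicontinuous and $\mathcal F$ is weakly compact; (b) $\mathcal D=\mathrm{KL}$ and $\mathcal F$ is a weakly closed family of possibly degenerate Gaussian distributions on $\mathbb R^D$.*

Assumption 3(b) of Li and Huggins implies $P_o\in\mathcal M_{K_o}(\rho)$, because the laws of the observations given their sampled labels form a decomposition of $P_o$. Their Assumption 3(c) is a gap condition on the limiting fit $G_\star$ with fewer components. When that fit is a best approximation, the gap condition implies identifiability.

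**Proposition 3.** *Let $d$ be a jointly convex metric with $d\le\omega(\mathcal D)$ for a nondecreasing function $\omega$. Let $G_\star$ be a mixture of $K_o-1$ members of $\mathcal F$ with $d(P_o,G_\star)>\omega(\rho)$.*

*(a) If $G_\star$ minimizes $d(P_o,\cdot)$ among such mixtures and $d$ metrizes weak convergence, then $P_o$ is outside the weak closure of $\mathcal M_{K_o-1}(\rho)$.*

*(b) If $G_\star$ minimizes $\mathcal D(P_o\mid\cdot)$ among such mixtures and $\mathcal D$ is jointly convex, then $P_o\notin\mathcal M_{K_o-1}(\rho)$.*

Part (b) includes maximum likelihood fitting with the Kullback–Leibler divergence. Section 6.1 shows that the converse fails by an unbounded factor in the separation of the components.

## 5. Practical Considerations

### 5.1. Computation

Algorithm 1 involves nonconvex searches over both $Q$ and $\psi$, and we make no claim about its running time. Each half of the guarantee survives one kind of approximation. An incomplete search over $\psi$ can only lower $\hat K_N$, so it preserves the bound on overestimation. An incomplete search over $Q$ can only raise $\hat K_N$, so it preserves the bound on underestimation. The numerical constants in (2) have not been optimized.

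### 5.2. Choosing $\rho$

The event $\Omega_N$ depends on neither $\rho$ nor $\mathcal D$, so both may be chosen after seeing the data. In particular, if the hypotheses of Theorem 1(c) hold at a tolerance $\bar\rho$, then with probability at least $1-\delta$,

$$
\hat K_N(\rho)=K_o\quad\text{for all }\rho\in[\max_k\rho_k,\ \bar\rho].
$$

This is a finite-sample guarantee for a stable region of the kind that Li and Huggins locate heuristically. Deciding which stable region is scientifically meaningful still requires outside knowledge.

## 6. Application to Gaussian Mixtures

In this section $\mathcal F=\{\mathcal N(\mu,I_D):\mu\in\mathbb R^D\}$ and $\mathcal D=\mathrm{KL}$.

### 6.1. Rare Components

**Proposition 4.** *Consider a structural class with $K_o\ge2$, smallest weight $w$, and nominal means at pairwise distances at least $\Delta$. If*

$$
\Delta^2\ge64\max\{8\rho/w,\ \log(8K_o/w)\},
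$$

*then $w/16\le C_\star\le2w$.*

By (4), a sample size of order $w^{-1}\{\log(1/\delta)+K_{\max}D\log^2N\}$ then suffices. For fixed $\rho>0$ and small $w$, the required separation is of order $\sqrt{\rho/w}$.

This order is optimal. Take $P_o=(1-w)\mathcal N(0,I_D)+w\mathcal N(\mu,I_D)$ with $\|\mu\|=\Delta$. By convexity, $\mathrm{KL}\{P_o\mid\mathcal N(0,I_D)\}\le w\Delta^2/2$, so $K_o=2$ is not identifiable if $\Delta\le\sqrt{2\rho/w}$.

For the same $P_o$, the limiting one-component maximum likelihood fit is $\mathcal N(w\mu,I_D)$. The triangle inequality through $\mathcal N(0,I_D)$ bounds its bounded Lipschitz distance from $P_o$ by $w(2+\Delta)$. Li and Huggins require this distance to exceed $\sqrt{\rho/2}$, so their theorem needs a separation of order at least $\sqrt\rho/w$.

### 6.2. High Dimensions

The term of order $D/C_\star$ in (4) is unavoidable, up to logarithms, already for two components. We adapt a construction used in the well-specified case by Wu and Zhou (2021) and Gassiat and Naulet (2026).

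**Proposition 5.** *Let $0<\gamma\le1$ and $0\le\rho\le\gamma^4/800$. For a unit vector $v$, let $\mathcal C_v$ be the structural class with equal weights, nominal means $\pm\gamma v$, and $\rho_1=\rho_2=\rho$. These classes have a common margin $C_\star\ge\gamma^4/300$. Any procedure that is $1/3$-correct for all of them has $N>D/(2\gamma^4)\ge D/(600\,C_\star)$.*

We do not know whether the factor $K_{\max}$ or the logarithms in (4) are necessary.

## Appendix A. Technical Lemmas

### A.1. Notation and Standard Results

Lowercase letters denote densities with respect to a dominating probability measure $\nu$. For $s\in[0,1]$, put

$$
\alpha_s(P,Q)=\int_{\{pq>0\}}p^sq^{1-s}\,\mathrm d\nu .
$$

This quantity is at most one, continuous and convex in $s$, and jointly concave in $(P,Q)$. Moreover, $e^{-\mathrm{Ch}(P,Q)}=\min_{s\in[0,1]}\alpha_s(P,Q)$. Hölder's inequality gives

$$
\alpha_{(1-\lambda)s+\lambda b}\le\alpha_s^{1-\lambda}\qquad(b\in\{0,1\},\ 0\le\lambda<1). \tag{5}
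$$

Taking $\psi=\lambda1_B$ in (1) gives

$$
\lambda P(B)\le\mathrm{KL}(P\mid F)+e^\lambda F(B)\qquad(\lambda>0). \tag{6}
$$

We use the following form of the minimax theorem of Fan (1953). Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $R:X\times Y\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_X\sup_YR=\sup_Y\min_XR$.

The events $\Omega_N$ are measurable because $\Psi$ is countable. Lower bounds on the probabilities of other events may be read as bounds on inner probability.

### A.2. A Uniform Deviation Bound

The first lemma uses a very large auxiliary sample, as in Devroye (1982), so that nothing is lost in the coefficient of $\log(1/\delta)$.

**Lemma 1.** *For every $P_o$, we have $\mathrm{pr}\{\mathcal E(P_o)>\tau\}\le\delta$.*

*Proof.* Every $\psi\in\Psi$ satisfies $|\psi|\le L$. Extend the data to an independent sample of size $N'=N^{2+2/\eta}=N^2e^{2L}$, with empirical distribution $\bar P$. The class $\Psi$ has at most $H=(2/\eta)(N')^{VJ}$ restrictions to this sample. Put

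$$
Z=\sup_{\psi\in\Psi}\ (\bar Pe^\psi)^{-N}\prod_{n=1}^Ne^{\psi(x_n)} .
$$

Randomly permuting the $N'$ observations does not change the law of $Z$. For a fixed sample and a fixed $\psi$, Maclaurin's inequality says that the average of $\prod_{n\le N}e^{\psi(x_n)}$ over permutations is at most $(\bar Pe^\psi)^N$. Bounding the supremum by a sum over distinct restrictions gives $E(Z)\le H$.

For each $\psi$, since $Pe^\psi\ge e^{-L}$ for every distribution $P$,

$$
E(\bar Pe^\psi\mid x_{1:N})\le P_oe^\psi+Ne^L/N'\le(1+1/N)P_oe^\psi .
$$

Jensen's inequality for $u\mapsto u^{-N}$ now gives $E(Z\mid x_{1:N})\ge e^{-1}\exp\mathcal E(P_o)$. Hence $E\exp\mathcal E(P_o)\le eH$.

It remains to bound $\log(eH)$. Since $4\le1/\eta\le N$, we have $NL\le N^3$ and

$$
J\le6\eta^{-1}\log N+4\le7\eta^{-1}\log N,\qquad \log N'\le2.5\,\eta^{-1}\log N,\qquad 1+\log(2/\eta)\le0.5\,\eta^{-2}.
$$

Thus $\log(eH)\le18\eta^{-2}V\log^2N$, and Markov's inequality completes the proof. ∎

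### A.3. Reduction to Classifiers of the Parametric Model

For $G,F\ll\nu$, define

$$
\mathcal O(G,F)=\{GM:\ M\text{ a Markov kernel},\ FM=F,\ GM\ll\nu\}.
$$

This set is convex and contains $G$. Under Assumption 2(a), none of its members has a larger discrepancy from $F$ than $G$ does.

**Lemma 2.** *Suppose Assumption 2(b) holds. Let $P=\sum_k\pi_kP_k$ and $Q=\sum_l\pi'_lQ_l$ be mixtures with at most $K_{\max}$ terms each. Let $F_k,F'_l\in\mathcal F$, let $\nu$ dominate all of $P_k,Q_l,F_k,F'_l$, and put*

$$
\mathcal P=\sum_k\pi_k\,\mathcal O(P_k,F_k),\qquad \mathcal Q=\sum_l\pi'_l\,\mathcal O(Q_l,F'_l).
$$

*Let $\ell_0,\ell_1:\mathbb R\to[0,\infty)$ be convex, with $\ell_0$ nondecreasing and $\ell_1$ nonincreasing. Then*

$$
\inf_{\xi\in\Xi}\{Q\ell_0(\xi)+P\ell_1(\xi)\}\le(1+1/N)\,r,\qquad
r=\sup_{P'\in\mathcal P,\,Q'\in\mathcal Q}\int\min_{0\le j\le J}\{q'\ell_0(t_j)+p'\ell_1(t_j)\}\,\mathrm d\nu .
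$$

*Proof.* On $[t_0,t_J]$, replace $\ell_0$ and $\ell_1$ by their linear interpolants at the grid points. By convexity this does not decrease the left side, and it leaves $r$ unchanged. Write $u_j$ and $-v_j$ for the slopes of $\ell_0$ and $\ell_1$ on $(t_{j-1},t_j)$. Then $u_j\ge0$ is nondecreasing in $j$, and $v_j\ge0$ is nonincreasing in $j$.

**Step 1: a minimax test function.** For $h\in L^2(\nu)$ with $t_0\le h\le t_J$, put

$$
R(h;P',Q')=Q'\ell_0(h)+P'\ell_1(h).
$$

The set of such $h$ is convex and weakly compact. Since $P',Q'\ll\nu$, the map $h\mapsto R$ is norm continuous by bounded convergence. It is convex, and hence weakly lower semicontinuous. It is also affine in $(P',Q')$.

A piecewise linear function attains its minimum at a knot, so pointwise minimization gives $\sup_{\mathcal P\times\mathcal Q}\min_hR=r$. By Fan's theorem, some $h$ has $\sup_{\mathcal P\times\mathcal Q}R=r$.

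Fix $\epsilon>0$. As the losses are Lipschitz, uniform approximation gives a *simple* function $h$ with

$$
R(h;P',Q')\le r+\epsilon\qquad\text{for all }P'\in\mathcal P,\ Q'\in\mathcal Q. \tag{7}
$$

After a change on a $\nu$-null set, the sets $S_1,\dots,S_n$ on which $h$ takes its distinct values, listed in increasing order of value, all have positive $\nu$-measure. Put $B_i=S_i\cup\dots\cup S_n$.

**Step 2: rearranging the components.** For $G,F\ll\nu$ and $a\in[0,1]$, define

$$
\beta_{G,F}(a)=\inf_{c\ge0}\Big\{ca+\int(g-cf)_+\,\mathrm d\nu\Big\}.
$$

Let $\varphi_a$ be the randomized likelihood ratio test of $F$ against $G$ with size exactly $a$, taken to equal one where $f=0$. By the Neyman–Pearson lemma, these tests can be chosen pointwise nondecreasing in $a$, with

$$
\varphi_1\equiv1,\qquad F\varphi_a=a,\qquad G\varphi_a=\beta_{G,F}(a).
$$

We use these tests to construct a garbling in the sense of Blackwell (1953). Put $\varphi^{(i)}=\varphi_{F(B_i)}$ for $i\le n$, and $\varphi^{(n+1)}=0$. Let $\nu_i=F(\cdot\mid S_i)$ if $F(S_i)>0$, and $\nu_i=\nu(\cdot\mid S_i)$ otherwise. Then

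$$
M(x,\cdot)=\sum_{i=1}^n\{\varphi^{(i)}(x)-\varphi^{(i+1)}(x)\}\,\nu_i
$$

is a Markov kernel. It satisfies $FM=\sum_iF(S_i)\nu_i=F$ and $GM\ll\nu$, and

$$
(GM)(B_i)=G\varphi^{(i)}=\beta_{G,F}\{F(B_i)\}\qquad(1\le i\le n).
$$

Apply this construction to each pair $(Q_l,F'_l)$. Apply it also to each pair $(P_k,F_k)$, with the order of $S_1,\dots,S_n$ reversed. Mixing the results gives a single pair $(P',Q')\in\mathcal P\times\mathcal Q$ such that, for all $B\in\{B_2,\dots,B_n\}$,

$$
Q'(B)=\sum_l\pi'_l\,\beta_{Q_l,F'_l}\{F'_l(B)\},\qquad
P'(B^c)=\sum_k\pi_k\,\beta_{P_k,F_k}\{F_k(B^c)\}. \tag{8}
$$

**Step 3: replacing a level set by a dictionary set.** We claim that for every set $B=\{h>t\}$ and all $u,v\ge0$,

$$
\inf_{A\in\mathcal Y}\{uQ(A)+vP(A^c)\}\le(1+1/N)\{uQ'(B)+vP'(B^c)\}. \tag{9}
$$

If $B$ is $\emptyset$ or $\mathcal X$, take $A=B$. Otherwise $B\in\{B_2,\dots,B_n\}$. For arbitrary $c_k,c'_l\ge0$, put

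$$
H_0=u\sum_l\pi'_lc'_lF'_l,\qquad H_1=v\sum_k\pi_kc_kF_k,
$$

$$
\kappa=u\sum_l\pi'_l\int(q_l-c'_lf'_l)_+\,\mathrm d\nu+v\sum_k\pi_k\int(p_k-c_kf_k)_+\,\mathrm d\nu\ \ge0 .
$$

Since $g\le cf+(g-cf)_+$, every Borel set $A$ satisfies

$$
uQ(A)+vP(A^c)\le H_0(A)+H_1(A^c)+\kappa .
$$

By Assumption 2(b), the left side of (9) is therefore at most $(1+1/N)\{H_0(B)+H_1(B^c)+\kappa\}$. The expression in braces is a sum of terms that each involve just one of the constants $c_k,c'_l$. By (8), its infimum over these constants is $uQ'(B)+vP'(B^c)$. This proves (9).

**Step 4: assembling the sets.** Integrating over level sets gives

$$
R(h;P',Q')=\ell_0(t_0)+\ell_1(t_J)+\sum_{j=1}^J\int_{t_{j-1}}^{t_j}\{u_jQ'(h>t)+v_jP'(h\le t)\}\,\mathrm dt .
$$

By (7), (9) and the nonnegativity of the losses, there are $A_1,\dots,A_J\in\mathcal Y$ with

$$
\ell_0(t_0)+\ell_1(t_J)+\sum_j(t_j-t_{j-1})\{u_jQ(A_j)+v_jP(A_j^c)\}\le(1+1/N)(r+\epsilon)+\epsilon. \tag{10}
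$$

Let $\xi=t_0+\sum_j(t_j-t_{j-1})1_{A_j}\in\Xi$. The sets $A_j$ need not be nested. However, for each $x$, the intervals $(t_{j-1},t_j)$ with $x\in A_j$ have total length $\xi(x)-t_0$. Among subsets of $[t_0,t_J]$ of that length, the nondecreasing function $\ell_0'$ has its smallest integral on $[t_0,\xi(x)]$. Likewise, among subsets of length $t_J-\xi(x)$, the nonincreasing function $-\ell_1'$ has its smallest integral on $[\xi(x),t_J]$. Therefore

$$
\ell_0(\xi)\le\ell_0(t_0)+\sum_j(t_j-t_{j-1})u_j1_{A_j},\qquad
\ell_1(\xi)\le\ell_1(t_J)+\sum_j(t_j-t_{j-1})v_j1_{A_j^c}.
$$

Thus $Q\ell_0(\xi)+P\ell_1(\xi)$ is at most the left side of (10). Letting $\epsilon\to0$ proves the lemma. ∎

### A.4. Discretization Error

From now on, for $s\in\mathcal S$, we use the losses

$$
\ell_0(t)=(1-s)e^{st},\qquad \ell_1(t)=se^{-(1-s)t}. \tag{11}
$$

**Lemma 3.** *For all $P,Q\ll\nu$ and $s\in\mathcal S$,*

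$$
\int\min_j\{q\ell_0(t_j)+p\ell_1(t_j)\}\,\mathrm d\nu\le\alpha_s(P,Q)^{1-\eta}+2/N .
$$

*Proof.* Put $s_0=(1-\eta)s$, $s_1=(1-\eta)s+\eta$ and

$$
W=(1-s)p^{s_0}q^{1-s_0}+sp^{s_1}q^{1-s_1}.
$$

Fix a point where $p+q>0$. Write $t^*=\log(p/q)\in[-\infty,\infty]$ and $b(t)=q\ell_0(t)+p\ell_1(t)$. If $pq>0$, the convex function $b$ has minimum $p^sq^{1-s}$ at $t^*$, and $b\{(1-\eta)t^*\}=W$. Thus $W\ge p^sq^{1-s}$, which also holds if $pq=0$. There are three cases.

- If $1/N<|t^*|\le L$, some grid point $t_j$ lies between $(1-\eta)t^*$ and $t^*$, because the smallest positive grid point is at most $1/N$. Convexity gives $b(t_j)\le W$.
- If $|t^*|\le1/N$, then $b(0)\le\max(p,q)\le\min(p,q)+\max(p,q)/N\le W+(p+q)/N$.
- If $t^*>L$, then $b(L)\le p^sq^{1-s}+pe^{-\eta L}\le W+p/N$. Symmetrically, if $t^*<-L$, then $b(-L)\le W+q/N$.

Hence $\min_jb(t_j)\le W+(p+q)/N$. Finally, (5) gives $\int W\,\mathrm d\nu\le\alpha_s^{1-\eta}$. ∎

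## Appendix B. Proofs

### B.1. Proof of Theorem 1

**Proof of part (a).** Lemma 1 gives the probability bound. On $\Omega_N$, the distribution $P_o\in\mathcal M_{K_o}(\rho)$ passes the threshold, so $\hat K_N(\rho)\le K_o$.

For the remaining parts, suppose that $\Omega_N$ occurs and $\hat K_N(\rho)<K_o$. Then some $Q\in\mathcal M_{K_o-1}(\rho)$ has $\mathcal E(Q)\le\tau$. For $s\in\mathcal S$ and $\xi\in\Xi$, both $s\xi$ and $-(1-s)\xi$ belong to $\Psi$, so

$$
s\sum_n\xi(x_n)-N\log Qe^{s\xi}\le\tau,\qquad
-(1-s)\sum_n\xi(x_n)-N\log P_oe^{-(1-s)\xi}\le\tau .
$$

Adding these inequalities with weights $1-s$ and $s$ cancels the data. The weighted arithmetic–geometric mean inequality then gives, for the losses (11),

$$
Q\ell_0(\xi)+P_o\ell_1(\xi)\ge(Qe^{s\xi})^{1-s}(P_oe^{-(1-s)\xi})^s\ge e^{-\tau/N}\qquad(s\in\mathcal S,\ \xi\in\Xi). \tag{12}
$$

**Proof of part (b).** By Lemma 1 and the Borel–Cantelli lemma, almost surely $\Omega_N$ occurs for all large $N$. Fix such a realization, and suppose $\hat K_N(\rho)<K_o$ along a subsequence. Along it, choose $Q_N\in\mathcal M_{K_o-1}(\rho)$ satisfying (12).

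Fix $U=U_i$ and $\epsilon\in(0,1)$. For large $N$, we have $U\in\mathcal Y_N$, and the grid contains some $t\in[\epsilon/2,\epsilon]$. The function $\xi=t1_U$ belongs to $\Xi$: take $A_j=\mathcal X$ when $t_j\le0$, $A_j=U$ when $0<t_j\le t$, and $A_j=\emptyset$ otherwise. With $s=1/2$, inequality (12) implies

$$
1+\tfrac12(1-e^{-t/2})\{e^{t/2}Q_N(U)-P_o(U)\}\ge1-\tau_N/N .
$$

Hence $\liminf Q_N(U)\ge e^{-\epsilon/2}P_o(U)$, and $\epsilon$ is arbitrary. Every open set $O$ is an increasing union of sets $U_i$, so $\liminf Q_N(O)\ge P_o(O)$. By the portmanteau theorem, $Q_N\to P_o$ weakly along the subsequence. This contradicts the hypothesis.

**Proof of part (c).** Suppose $Q\in\mathcal M_{K_o-1}(\rho)$ satisfies (12). Choose decompositions that exhibit $P_o\in\mathcal C$ and $Q\in\mathcal M_{K_o-1}(\rho)$, and form the convex sets $\mathcal P,\mathcal Q$ of Lemma 2. Assumption 2(a) gives $\mathcal P\subseteq\mathcal C$ and $\mathcal Q\subseteq\mathcal M_{K_o-1}(\rho)$. By Fan's theorem and the definition of the margin, there is $s^*\in[0,1]$ with

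$$
\sup_{\mathcal P\times\mathcal Q}\alpha_{s^*}=\sup_{\mathcal P\times\mathcal Q}\ \min_{s\in[0,1]}\alpha_s\le e^{-C}.
$$

If $s^*\le1/2$, let $s$ be the smallest element of $\mathcal S$ with $s\ge s^*$. Then $s=(1-\lambda)s^*+\lambda$ with $0\le\lambda\le2\eta$. If $s^*>1/2$, let $s$ be the largest element of $\mathcal S$ with $s\le s^*$. Then $s=(1-\lambda)s^*$ with $0\le\lambda\le2\eta$. In both cases (5) gives

$$
\sup_{\mathcal P\times\mathcal Q}\alpha_s\le e^{-(1-2\eta)C}.
$$

Combining (12) with Lemmas 2 and 3 at this $s$, and using $N\ge4$, we obtain

$$
e^{-\tau/N}\le\Big(1+\frac1N\Big)\Big\{e^{-(1-3\eta)C}+\frac2N\Big\}<e^{-(1-3\eta)C}+\frac4N\le\exp\Big\{-(1-3\eta)C+\frac{4e^C}{N}\Big\}.
$$

Thus $(1-3\eta)NC<\tau+4e^C$, which contradicts (3). Therefore $\hat K_N(\rho)=K_o$ on $\Omega_N$. ∎

### B.2. Proof of Theorem 2

For $P\in\mathcal C$ and $Q\in\mathcal M_{K_o-1}(\rho)$, let $b_N=\int\min(p^{\otimes N},q^{\otimes N})$. This is the smallest sum of error probabilities of a test between $P^{\otimes N}$ and $Q^{\otimes N}$, so a $\delta$-correct procedure requires $b_N\le2\delta$. By the Cauchy–Schwarz inequality,

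$$
b_N\ge\tfrac12\alpha_{1/2}(P,Q)^{2N}\ge\tfrac12e^{-2N\,\mathrm{Ch}(P,Q)}.
$$

Taking the supremum over pairs proves part (a).

For part (b), fix $\epsilon>0$ and a pair with $\mathrm{Ch}(P,Q)<C_\star+\epsilon$. The theorem of Chernoff (1952) states that $N^{-1}\log b_N\to-\mathrm{Ch}(P,Q)$. Part (a) shows that $N_\star(\delta)\to\infty$ as $\delta\to0$. Hence

$$
\liminf_{\delta\to0}\frac{N_\star(\delta)}{\log(1/\delta)}\ge\frac1{C_\star+\epsilon}.
$$

Conversely, take $N=\lceil(1+\epsilon)\log(1/\delta)/C_\star\rceil$, $C=C_\star$ and $1/\eta=2\lceil\log N\rceil$. The left side of (3) is $\{1+\epsilon+o(1)\}\log(1/\delta)$, while the right side is $\log(1/\delta)+O(\log^4N)$. So (3) holds for small $\delta$, and Algorithm 1 is $\delta$-correct. Letting $\epsilon\to0$ completes the proof. ∎

### B.3. Proof of Proposition 1

Write $K=K_{\max}$ and $R=K(N+1)$. For a parameter $z=(a_i,\vartheta_i)_{i\le2K}\in\mathbb R^{2K(m+1)}$, define

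$$
\sigma_i=a_i+\langle\vartheta_i,T\rangle,\qquad y_i=\exp(\sigma_i-\max_j\sigma_j),\qquad
A(z)=\Big\{\sum_{i\le K}\lfloor Ry_i\rfloor>\sum_{i>K}\lfloor Ry_i\rfloor\Big\}.
$$

Let $\mathcal Y$ consist of the sets $A(z)$ with rational $z$, together with $\emptyset,\mathcal X,U_1,\dots,U_N$. Assumption 1(a) then holds.

We next verify Assumption 2(b). It is immediate if $H_0$ or $H_1$ is zero. Otherwise, by splitting terms, we can write their densities as $h_1=\sum_{i\le K}e^{\sigma_i}$ and $h_0=\sum_{i>K}e^{\sigma_i}$ for some $z$. Put $Y_1=\sum_{i\le K}y_i$ and $Y_0=\sum_{i>K}y_i$, so that $\max(Y_0,Y_1)\ge1$. If $h_1>(1+1/N)h_0$ at $x$, then

$$
R(Y_1-Y_0)>RY_1/(N+1)\ge K .
$$

Rounding down $K$ terms loses less than $K$, so $x\in A(z)$. Symmetrically, $h_0>(1+1/N)h_1$ at $x$ implies $x\notin A(z)$.

Take rational $z_n\to z$. At each $x$, either strict inequality persists for all large $n$, so

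$$
\limsup_n\{h_01_{A(z_n)}+h_11_{A(z_n)^c}\}\le(1+1/N)\min(h_0,h_1).
$$

The functions on the left are dominated by the integrable function $h_0+h_1$. The reverse Fatou lemma gives Assumption 2(b).

Finally, consider a list of $n\ge N$ points. Their membership in $A(z)$ is determined by the inequalities $\sigma_i-\sigma_j\ge\log(b/R)$ at those points, for $i,j\le2K$ and $1\le b\le R$. There are $n'=4K^2Rn$ such inequalities, each affine in $z$. The standard count for hyperplane arrangements shows that $n'$ affine inequalities in $p$ variables have at most $\sum_{i\le p}\binom{n'}{i}\le(n'+1)^p$ truth patterns. Since $n\ge\max(4,K)$, we have $n'+1\le4n^4(n+1)+1\le n^7$. Therefore $\mathcal Y$ induces at most $n^{14K(m+1)}+N+2\le n^{15K(m+1)}$ patterns. ∎

### B.4. Proof of Proposition 2

Suppose $Q^{(n)}=\sum_k\pi_k^{(n)}Q_k^{(n)}\to Q$ weakly, where $\mathcal D(Q_k^{(n)}\mid F_k^{(n)})\le\rho$ and $F_k^{(n)}\in\mathcal F$. Pass to a subsequence along which $\pi^{(n)}\to\pi$. If $\pi_k>0$, the bound $Q_k^{(n)}\le Q^{(n)}/\pi_k^{(n)}$ makes $(Q_k^{(n)})_n$ tight. Along a further subsequence, $Q_k^{(n)}\to Q_k$ for all such $k$, and $Q=\sum_{k:\pi_k>0}\pi_kQ_k$.

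In both cases $\mathcal D$ is jointly lower semicontinuous. It therefore suffices to show that, for each such $k$, the sequence $F_k^{(n)}$ has a subsequence converging in $\mathcal F$. In case (a), this is compactness.

In case (b), choose a ball $B$ with $Q_k^{(n)}(B)\ge1/2$ for all $n$. Inequality (6) with $\lambda=2\rho+2$ gives $F_k^{(n)}(B)\ge e^{-\lambda}$. Gaussian distributions that put at least a fixed positive mass on a fixed ball have uniformly bounded variance in every direction, and consequently bounded means. A convergent subsequence therefore exists, and its limit lies in the closed family $\mathcal F$. ∎

### B.5. Proof of Proposition 3

Let $Q=\sum_k\pi_kQ_k\in\mathcal M_{K_o-1}(\rho)$ have nominal components $F_k$, and put $G=\sum_k\pi_kF_k$. Joint convexity gives $d(Q,G)\le\omega(\rho)$. In case (a),

$$
d(P_o,Q)\ge d(P_o,G)-\omega(\rho)\ge d(P_o,G_\star)-\omega(\rho)>0
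$$

uniformly in $Q$, which proves the claim. In case (b), $Q=P_o$ would imply $\mathcal D(P_o\mid G_\star)\le\mathcal D(Q\mid G)\le\rho$. Then $d(P_o,G_\star)\le\omega(\rho)$, a contradiction. ∎

### B.6. Proof of Proposition 4

Take $P=\sum_k\pi_{ok}P_k\in\mathcal C$, with nominal means $\mu_k$, and $Q=\sum_l\pi'_lQ_l\in\mathcal M_{K_o-1}(\rho)$, with nominal components $F'_l=\mathcal N(\mu'_l,I_D)$. The $K_o$ open balls of radius $\Delta/2$ around the $\mu_k$ are disjoint, so one of them, say the $k$th, contains no $\mu'_l$. Let $e_l$ be the unit vector from $\mu_k$ toward $\mu'_l$, and put

$$
A=\{x:\langle x-\mu_k,e_l\rangle\le\Delta/4\text{ for all }l\},\qquad\lambda=\Delta^2/64 .
$$

The Gaussian tail bound gives $F_{ok}(A^c)\le K_oe^{-2\lambda}$ and $F'_l(A)\le e^{-2\lambda}$. By hypothesis, $\lambda\ge8\rho/w$ and $\lambda\ge\log(8K_o/w)\ge1$. Inequality (6) therefore bounds both $P_k(A^c)$ and every $Q_l(A)$ by

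$$
(\rho+K_oe^{-\lambda})/\lambda\le w/4 .
$$

Hence $P(A)\ge3w/4$ and $Q(A)\le w/4$, so

$$
\mathrm{Ch}(P,Q)\ge1-\alpha_{1/2}(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2\,\mathrm d\nu\ge\tfrac12\big\{\sqrt{P(A)}-\sqrt{Q(A)}\big\}^2\ge w/16 .
$$

For the upper bound, let $P$ be the nominal mixture, and obtain $Q$ by deleting its lightest component and renormalizing. Then $p\ge(1-w)q$, so $\alpha_s\ge1-w$ for all $s$. As $w\le1/2$, we get $C_\star\le-\log(1-w)\le2w$. ∎

### B.7. Proof of Proposition 5

The margin does not depend on $v$, by rotation invariance. Let $G_v=\frac12\mathcal N(\gamma v,I_D)+\frac12\mathcal N(-\gamma v,I_D)$. At frequency $v$, its characteristic function equals $e^{-1/2}\cos\gamma$, while that of any $F\in\mathcal F$ has modulus $e^{-1/2}$. Thus the total variation distance satisfies

$$
d_{\mathrm{TV}}(G_v,F)\ge\tfrac12e^{-1/2}(1-\cos\gamma)\ge0.138\,\gamma^2 .
$$

By Pinsker's inequality and convexity, any $P\in\mathcal C_v$ and $Q\in\mathcal M_1(\rho)$ satisfy

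$$
d_{\mathrm{TV}}(P,Q)\ge0.138\,\gamma^2-2\sqrt{\rho/2}\ge0.088\,\gamma^2 .
$$

Since $\mathrm{Ch}\ge1-\alpha_{1/2}\ge d_{\mathrm{TV}}^2/2$, we obtain $C_\star\ge\gamma^4/300$.

Now suppose that $a=N\gamma^4/D\le1/2$. Let $F_0=\mathcal N(0,I_D)$, let $v,v'$ be independent and uniform on $\{\pm D^{-1/2}\}^D$, and put $\bar G=E(G_v^{\otimes N})$. With $Z$ an independent standard normal variable, two applications of $\cosh u\le e^{u^2/2}$ give

$$
\begin{aligned}
1+\chi^2(\bar G\mid F_0^{\otimes N})&=E\cosh^N(\gamma^2\langle v,v'\rangle)\le E\,e^{aD\langle v,v'\rangle^2/2}\\
&=E\,e^{\sqrt{aD}\,Z\langle v,v'\rangle}\le E\,e^{aZ^2/2}=(1-a)^{-1/2}\le\sqrt2 .
\end{aligned}
$$

Hence $d_{\mathrm{TV}}(\bar G,F_0^{\otimes N})\le\frac12(\sqrt2-1)^{1/2}<1/3$. Every test between $\bar G$ and $F_0^{\otimes N}$ therefore has error probabilities summing to more than $2/3$. Since $G_v\in\mathcal C_v$ and $F_0\in\mathcal M_1(\rho)$, no procedure is $1/3$-correct for all $v$. ∎
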